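\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
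\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\bar X}
\newcommand{\eps}{\varepsilon}
\newcommand{\Del}{\mathbf{\Delta}^1_2}
\newcommand{\Sig}{\mathbf{\Sigma}^1_2}

\begin{document}

\title{Mixed generalized Dynkin game and stochastic control\\ with discontinuous barriers:\\ the strong dynamic programming principle and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sup-inf value of the mixed generalized Dynkin game/stochastic control problem of Dumitrescu, Quenez and Sulem. The state is a possibly degenerate jump diffusion with coefficients Lipschitz in space, the driver of the $\cE^f$-expectation satisfies the usual Lipschitz and comparison conditions, and the rewards have polynomial growth. We prove the \emph{strong} dynamic programming principle at stopping times when the terminal reward and the lower barrier are only Borel and the upper barrier is of Baire class one. Neither Mokobodzki's condition, nor an order between the barriers, nor compactness of the control set is needed. We then show that the validity of the principle for all Borel upper barriers is equivalent to the Lebesgue measurability of all $\Del$ sets of reals, and hence independent of ZFC. If some $\Del$ set is not measurable, even the \emph{weak} principle fails for a one-dimensional model whose upper barrier is of Baire class two. For continuous coefficients, bounded jumps, compact control sets and ordered barriers, we obtain the corresponding results for the viscosity property of the value function.
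\end{abstract}

\section{Introduction}

Two players observe the noise which drives a controlled jump diffusion $X^\alpha$ on $[0,T]$. Player $A$ selects the control $\alpha$ and a stopping time $\tau$. Player $B$ answers with a stopping time $\sigma$, and pays
\[
I^\alpha(\tau,\sigma)=h_1(\tau,X^\alpha_\tau)\one_{\tau\le\sigma,\,\tau<T}+h_2(\sigma,X^\alpha_\sigma)\one_{\sigma<\tau}+g(X^\alpha_T)\one_{\tau=\sigma=T}.
\]
Payments are evaluated by the nonlinear expectation $\cE^\alpha$ of a BSDE with jumps. The amount that $A$ can secure is
\begin{equation}\label{value0}
\sup_{\alpha,\tau}\ \inf_\sigma\ \cE^\alpha_{0,\tau\wedge\sigma}[I^\alpha(\tau,\sigma)].
\end{equation}
Let $u(t,x)$ be this value for the game started at $(t,x)$. The \emph{strong} dynamic programming principle (DPP) says that the value does not change if the game is interrupted at a stopping time $\theta$ against the payment $u(\theta,X^\alpha_\theta)$. The \emph{weak} DPP consists of two inequalities, in which $u$ is replaced by its semicontinuous envelopes.

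Problem \eqref{value0} is due to Dumitrescu, Quenez and Sulem \cite{DQS}. They assume that the barriers $h_1\le h_2$ are continuous and Lipschitz in $x$, and that one of them is $\mathcal C^{1,2}$. This gives Mokobodzki's condition, and turns \eqref{value0} into a control problem for doubly reflected BSDEs. They obtain the weak DPP for Borel $g$ and a compact control set \cite[Theorem 4.3]{DQS}, and the strong DPP for Lipschitz $g$ lying between the barriers \cite[Theorem 4.9]{DQS}.

Here we ask how much regularity the strong DPP really needs. We work under standard Lipschitz, growth and comparison conditions (Assumption \ref{H}), with $g$, $h_1$, $h_2$ Borel. There are three results.
\begin{enumerate}
\item If the sets $\{h_2<c\}$ are $F_\sigma$, then $u$ is upper semianalytic and satisfies the strong DPP (Theorem \ref{main}). This covers every $h_2$ of Baire class one, in particular every lower or upper semicontinuous $h_2$. No further condition is put on $g$ or $h_1$. Both theorems of \cite{DQS} follow.
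\item The strong DPP holds for \emph{all} Borel $h_2$ if and only if every $\Del$ set of reals is Lebesgue measurable. (Should $u(\theta,X^\alpha_\theta)$ not be measurable, it is replaced by its largest measurable minorant.) The same equivalence holds for the weak DPP (Theorem \ref{equiv}). The counterexample has $h_2$ equal to the indicator of an $F_\sigma$ set, and all its other data satisfy the assumptions of \cite{DQS}. So, if the usual axioms ZFC of set theory are consistent, they do not allow one to replace Baire class one by Baire class two in the first result.
\item Suppose moreover that the coefficients are continuous, the jumps bounded, the control set compact and $h_1\le h_2$. Under the $F_\sigma$ condition, $u$ is a weak viscosity solution of the Hamilton--Jacobi--Bellman variational inequalities (HJBVIs) with discontinuous obstacles (Theorem \ref{visc}). The supersolution property for all Borel $h_2$ is again equivalent to $\Del$ measurability.
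\end{enumerate}
We claim neither that the supremum and the infimum in \eqref{value0} can be exchanged, which is false in this generality (Remark \ref{novalue}), nor uniqueness for the HJBVIs.

Doubly reflected BSDEs are no longer available, and the difficulty comes from the alternation of a supremum and an infimum. The value $J$ of the best answer of $B$ is an infimum of a Borel function, so it is \emph{lower} semianalytic. To select good strategies for $A$ measurably, one needs it to be \emph{upper} semianalytic. We write $J$ also as a maximum over processes which stay below $h_2$. The $F_\sigma$ condition and quasi-left-continuity make this constraint Borel, and Souslin's theorem then shows that $J$ is Borel. Without the $F_\sigma$ condition, the choice of a stopping date allows $B$ to test whether the state belongs to an arbitrary analytic set, and $A$ has to select in a coanalytic set.

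Section \ref{s2} sets up the game, and Section \ref{s3} studies the problem of $B$. The dynamic programming principles are in Section \ref{s4}, the HJBVIs in Section \ref{s5}, and the set-theoretic equivalence in Section \ref{s6}. The Appendix contains the measurability, splitting and pasting lemmas.

\paragraph{Related literature on dynamic programming and stopping games.}
The weak DPP goes back to Bouchard and Touzi \cite{BT}, and to \cite{DQS3} for $\cE^f$-expectations. For a single optimizer, measurable selection gives the strong DPP with measurable data. See El Karoui and Tan \cite{ET} for control and stopping, Possama\"i, Tan and Zhou \cite{PTZ} for BSDEs, and Possama\"i, Rodrigues and Saplaouras \cite{PRS} for BSDEs with jumps. These works have no adverse stopper.

Games between a controller of the volatility and a stopper are studied in \cite{BH,BY1,BY2,BL,NZ,Per} under continuity conditions on the stopping rewards. For instance, Nutz and Zhang \cite{NZ} and Perninge \cite{Per} use RCLL rewards with a one-sided modulus of continuity. Several of these papers treat path dependence and the existence of a value, which we do not. The obstruction to measurable selection in such games is pointed out in \cite{BY1,NZ}. In the absence of a control, irregular barriers are treated by Grigorova, Imkeller, Ouknine and Quenez \cite{GIOQ,GIOQ2} and by Klimsiak and Rzymowski \cite{KR}. We know of no earlier DPP for \eqref{value0} which covers even all lower semicontinuous $h_2$.

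Several of our tools are borrowed. The dual formula for $J$ is the superhedging duality for American options, which we deduce from \cite{GIOQ}. Selection in a space of control processes is used in \cite{ST,DQS3,DQS}, and the splitting arguments follow \cite{CTT,DQS3}. That set theory can intervene in dynamic programming is also known. Maitra, Purves and Sudderth \cite{MPS} proved that measurability of the optimal return in all Borel gambling problems with negative utility is equivalent to measurability of all $\Sig$ sets; see Prikry and Sudderth \cite{PS} for parametrized games. Theorem \ref{equiv} is in their spirit. It concerns the DPP itself, and the failure it exhibits is that of an inequality involving only bounded Borel functions.

\paragraph{Motivation from mathematical finance.}
As explained in \cite{DQS}, \eqref{value0} arises in the pricing of a game option under model ambiguity, $h_1$ being the exercise payoff and $h_2$ the cancellation payoff. Digital payoffs make $g$ and $h_1$ discontinuous. A penalty which is reduced on given call dates, or when the asset lies in a closed trigger region, makes $h_2$ lower semicontinuous only, and $h_2(s,X_s)$ need not be right-continuous. Theorem \ref{main} applies to such contracts.

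\section{Mixed stochastic control/generalized Dynkin game with Borel rewards}\label{s2}

Fix $T>0$ and a measure $\nu$ on $\bE=\R^n\setminus\{0\}$ with $\int(1\wedge|e|^2)\nu(de)<\infty$. Let $\Omega$ be the Polish space of RCLL paths from $[0,\infty)$ to $\R^m\times\R^n$ starting at $0$. Under $P$, the first component $W$ is a Brownian motion, and the second is an independent L\'evy process with L\'evy measure $\nu$ and no Gaussian part. Its jump measure is $N$, and $\tilde N(dr,de)=N(dr,de)-\nu(de)dr$. We write $(\cF^0_r)$ for the natural filtration and $(\cF_r)$ for its completion. The latter is right-continuous and has the martingale representation property, and $\cF_0$ is trivial.

Let $\cI$ be the space of real It\^o processes
\[
V_r=V_0+\int_0^rD^V_sds+\int_0^rZ^V_sdW_s+\int_0^r\!\!\int_\bE K^V_s(e)\tilde N(ds,de),
\]
where $(D^V,Z^V,K^V)$ is predictable with values in $\R\times\R^m\times L^2_\nu$, is square integrable for $dP\otimes dr$, and vanishes after $T$. Identifying $V$ with $(V_0,D^V,Z^V,K^V)$ makes $\cI$ a separable Hilbert space.

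Set $S=[0,T]\times\R^d$, with points $p=(t,x)$. The controls take values in a nonempty Polish space $\bA$, on which a Borel weight $w\ge0$ is given. We fix $a_0\in\bA$. The data are Borel maps $b(p,a)\in\R^d$, $\varsigma(p,a)\in\R^{d\times m}$, $\beta(p,a,e)\in\R^d$, a Borel driver $f:S\times\bA\times\R\times\R^m\times L^2_\nu\to\R$, and Borel rewards $h_1,h_2:S\to\R$ and $g:\R^d\to\R$. The following assumption is in force throughout.

\begin{assumption}\label{H}
There are $C>0$, $q\ge1$ and $\Psi\in L^2_\nu$ such that:
\begin{itemize}
\item[(i)] $b$, $\varsigma$ and $(p,a)\mapsto\beta(p,a,\cdot)\in L^2_\nu$ are $C$-Lipschitz in $x$, and
\[
|b(p,a)|+|\varsigma(p,a)|+\|\beta(p,a,\cdot)\|_{L^2_\nu}+\|\beta(p,a,\cdot)\|_{L^{2q}_\nu}\le C(1+|x|+w(a));
\]
\item[(ii)] $f$ is $C$-Lipschitz in $(y,z,k)$, and $|f(p,a,0,0,0)|\le C(1+|x|+w(a))^q$;
\item[(iii)] $f(p,a,y,z,k)-f(p,a,y,z,k')\ge\langle\gamma,k-k'\rangle_\nu$, where $\gamma$ is an $L^2_\nu$-valued Borel function of $(p,a,y,z,k,k')$ with $\gamma\ge-1$ and $|\gamma|\le\Psi$;
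\item[(iv)] $|h_1(p)|+|h_2(p)|+|g(x)|\le C(1+|x|^q)$.
\end{itemize}
\end{assumption}

The only regularity condition that we shall consider for the rewards is
\begin{equation}\tag{F}\label{F}
\text{for every } c\in\R,\quad\{(t,x)\in S:\ t<T,\ h_2(t,x)<c\}\ \text{ is an } F_\sigma \text{ set.}
\end{equation}
It holds if $h_2$ is of Baire class one, that is, a pointwise limit of continuous functions $\phi_k$. Indeed, in that case $\{h_2<c\}=\bigcup_{i,j}\bigcap_{k\ge i}\{\phi_k\le c-1/j\}$.

Let $\cT$ be the set of finite stopping times. Let $\cA$ be the set of $\bA$-valued predictable processes $\alpha$ such that
\[
\kappa(\alpha):=\E\int_0^\infty e^{-r}w(\alpha_r)^{2q}dr<\infty .
\]
We identify objects which agree almost everywhere. With convergence in probability, $\cT$ is a Polish space. With convergence in $dP\otimes e^{-r}dr$-measure, the predictable $\bA$-valued processes form a Polish space, and $\cA$ is a Borel subset of it by Lemma \ref{joint}.

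It is convenient to restart the clock of the noise at the beginning of each game, and to freeze everything at calendar time $T$. We therefore redefine, at $t=T$ only,
\[
b=0,\quad\varsigma=0,\quad\beta=0,\quad f=0,\qquad h_1(T,\cdot)=h_2(T,\cdot)=g .
\]
For $p=(t,x)$ and $\alpha\in\cA$, let $X=X^{p,\alpha}\in\cI^d$ be the unique solution of
\begin{equation}\label{sde}
dX_r=b(\bX_{r-},\alpha_r)dr+\varsigma(\bX_{r-},\alpha_r)dW_r+\int_\bE\beta(\bX_{r-},\alpha_r,e)\tilde N(dr,de),\qquad X_0=x,
\end{equation}
where $\bX_r=\bX^{p,\alpha}_r:=((t+r)\wedge T,X_r)$. For $V\in\cI$ put
\[
f^{p,\alpha}_r(V):=f(\bX_{r-},\alpha_r,V_{r-},Z^V_r,K^V_r).
\]
Given $\rho\in\cT$ and $\xi\in L^2(\cF_{\rho\wedge T})$, there is a unique $Y\in\cI$ which solves the BSDE
\begin{equation}\label{bsde}
D^Y_r=-f^{p,\alpha}_r(Y)\one_{r\le\rho},\qquad Y_T=\xi .
\end{equation}
It is constant after $\rho$. We set $\cE^{p,\alpha}_\rho[\xi]:=Y_0$. The payoff, its evaluation, the value of the best answer of $B$, and the value function are
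\begin{gather*}
I^{p,\alpha}(\tau,\sigma):=h_1(\bX_\tau)\one_{\tau\le\sigma}+h_2(\bX_\sigma)\one_{\sigma<\tau},\qquad
G(p,\alpha,\tau,\sigma):=\cE^{p,\alpha}_{\tau\wedge\sigma}[I^{p,\alpha}(\tau,\sigma)],\\
J(p,\alpha,\tau):=\inf_{\sigma\in\cT}G(p,\alpha,\tau,\sigma),\qquad
u(p):=\sup_{(\alpha,\tau)\in\cA\times\cT}J(p,\alpha,\tau).
\end{gather*}
The number $G$ depends on $\tau$ and $\sigma$ only through $\tau\wedge(T-t)$ and $\sigma\wedge(T-t)$. The standard moment estimates for \eqref{sde} and \eqref{bsde} give a constant $C'$ such that
\begin{equation}\label{bound}
|G(p,\alpha,\tau,\sigma)|^2\le C'(1+|x|^{2q}+\kappa(\alpha)),
\end{equation}
and $J$ obeys the same bound. The choices $\tau=0$ and $\sigma=0$ show that
\begin{equation}\label{between}
J(p,\alpha,0)=h_1(p),\qquad h_1\le u\le h_1\vee h_2 .
\end{equation}

\begin{remark}\label{compare}
The noise translated by $t$ has the same law as the noise, so $u$ is the value function of \cite{DQS}. Their setting with $\bA$ compact is obtained with $w=0$. Their continuous case, with $\bA$ closed and square integrable controls, is obtained with $w(a)=|a|$ and $q=1$. Condition \eqref{F} holds in both.
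\end{remark}

\begin{remark}\label{novalue}
Under \eqref{F}, the Dynkin game with a fixed control may have no value. Take $f=0$, $g=0$, $h_1=h_2=\sin(1/t)$ for $0<t<T$, $h_1(0,\cdot)=-1$ and $h_2(0,\cdot)=1$. A stopping time is either a.s.\ zero or a.s.\ positive. Against a positive one, the opponent can stop arbitrarily early at a date where the sine is $1$ or $-1$, as preferred. Hence at $t=0$ we have $\sup_\tau\inf_\sigma G=-1$ and $\inf_\sigma\sup_\tau G=1$.
\end{remark}

\section{Preliminary properties for the problem of the stopper}\label{s3}

We start with the facts on BSDEs that we use; see \cite{QS}. (The results of \cite{QS,GIOQ} are written for $m=1$; the dimension of $W$ plays no role in them.) The map $\cE^{p,\alpha}_\rho$ is nondecreasing, and it is $L$-Lipschitz for the $L^2$ norm, with $L$ depending only on $C$ and $T$. If $Y$ solves \eqref{bsde} and $\rho'\le\rho$, then $\cE^{p,\alpha}_\rho[\xi]=\cE^{p,\alpha}_{\rho'}[Y_{\rho'}]$. We need the comparison theorem in the following form.

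\begin{lemma}\label{comp}
Let $\rho\le T$ be a stopping time, $\xi\in L^2(\cF_\rho)$, $V\in\cI$ and $\eps\ge0$.
\begin{itemize}
\item[(a)] If $D^V+f^{p,\alpha}(V)\ge0$ a.e.\ on $[0,\rho]$ and $\xi\ge V_\rho+\eps$, then $\cE^{p,\alpha}_\rho[\xi]\ge V_0+\eps e^{-CT}$.
\item[(b)] If $D^V+f^{p,\alpha}(V)\le0$ a.e.\ on $[0,\rho]$ and $\xi\le V_\rho-\eps$, then $\cE^{p,\alpha}_\rho[\xi]\le V_0-\eps e^{-CT}$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\eps=0$ this is the comparison theorem of \cite{QS}. Since $f$ is $C$-Lipschitz in $y$, that case applies to $V_r+\eps e^{-C(T-r)}$ in (a), and to $V_r-\eps e^{-C(T-r)}$ in (b).
\end{proof}

We also use the characterization of optimal stopping by reflected BSDEs with completely irregular obstacle \cite[Theorem 4.1 and Section 10]{GIOQ}. We state it after a change of sign; the orthogonal martingale of \cite{GIOQ} vanishes in our filtration.

\smallskip
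\emph{Let $F$ be a Lipschitz driver which satisfies the comparison condition (iii), with $F(\cdot,0,0,0)$ square integrable. Let $(\xi_r)_{r\le T}$ be an optional process dominated in absolute value by a square integrable random variable. Then there are an optional process $Y$, square integrable predictable $Z$ and $K$, and a nondecreasing process $R$ with $R_0=0$, not necessarily right-continuous, such that a.s., for all $r\le T$,
\begin{equation}\label{rbsde}
Y_r=Y_0-\int_0^rF(s,Y_s,Z_s,K_s)ds+M_r+R_r\le\xi_r ,
\end{equation}
where $M=\int Z\,dW+\iint K\,d\tilde N$. Moreover $Y_0=\inf_{\sigma\le T}\cE^F_{0,\sigma}[\xi_\sigma]$.}
\smallskip

For $(p,\alpha,\tau)$, put $\tau_p=\tau\wedge(T-t)$. Let $\cV(p,\alpha,\tau)$ be the set of $V\in\cI$ such that
\begin{gather}
D^V+f^{p,\alpha}(V)=0\ \text{ a.e.\ on }[0,\tau_p],\qquad V_{\tau_p}\le h_1(\bX_{\tau_p})\ \text{ a.s.},\label{c1}\\
P\big(V_r\le h_2(\bX_r)\text{ for all }r<\tau_p\big)=1.\label{c2}
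\end{gather}

\begin{proposition}[A dual formula]\label{dual}
We have $J(p,\alpha,\tau)=\max\{V_0:V\in\cV(p,\alpha,\tau)\}$.
\end{proposition}

\begin{proof}
We may assume that $\tau=\tau_p$. If $V\in\cV(p,\alpha,\tau)$, then $V_{\tau\wedge\sigma}\le I^{p,\alpha}(\tau,\sigma)$ for every $\sigma$. So $V_0\le J(p,\alpha,\tau)$ by Lemma \ref{comp}.

Conversely, apply the above result to
\[
F(r,\cdot)=f(\bX_{r-},\alpha_r,\cdot)\one_{r\le\tau},\qquad \xi_r=h_2(\bX_r)\one_{r<\tau}+h_1(\bX_\tau)\one_{r\ge\tau}.
\]
Since $\cE^F_{0,\sigma}[\xi_\sigma]=G(p,\alpha,\tau,\sigma)$, we get $Y_0=J(p,\alpha,\tau)$. With $Z,K,M$ from \eqref{rbsde}, solve path by path
\[
V_r=Y_0-\int_0^rF(s,V_s,Z_s,K_s)ds+M_r,\qquad r\le T,
\]
and keep $V$ constant after $T$. By Gronwall's lemma, $V\in\cI$. The difference $U=Y-V$ has the form $U_r=\int_0^r\ell_sds+R_r$ with $|\ell|\le C|U|$. If $U_r<0$, let $r_0=\sup\{s\le r:U_s\ge0\}$. As $R$ is nondecreasing, $U_r\ge\int_{r_0}^r\ell_sds\ge-C\int_{r_0}^rU^-_sds$. Thus $U^-_r\le C\int_0^rU^-_sds$ for all $r$, and so $U\ge0$. Therefore $V\le Y\le\xi$, which shows that $V\in\cV(p,\alpha,\tau)$.
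\end{proof}

Condition \eqref{c2} involves uncountably many dates. The next lemma, a classical consequence of quasi-left-continuity, will reduce it to countably many.

\begin{lemma}\label{hit}
Let $V\in\cI$ and $U=(\bX^{p,\alpha},V)$. For each nonempty closed set $\Gamma\subset S\times\R$ and each rational $s\ge0$, up to a null set,
\[
\{U_r\in\Gamma\text{ for some }r\le s\}=\Big\{\inf_{r\in\mathbb Q\cap[0,s]}\operatorname{dist}(U_r,\Gamma)=0\Big\}.
\]
\end{lemma}

\begin{proof}
By right-continuity the infimum may be taken over $[0,s]$, which gives one inclusion. The stopping times $\rho_k=s\wedge\inf\{r:\operatorname{dist}(U_r,\Gamma)<1/k\}$ increase to some $\rho\le s$. By It\^o's isometry, $U_{\rho_k}\to U_\rho$ in $L^2$. On the event on the right, $\operatorname{dist}(U_{\rho_k},\Gamma)\le1/k$ for all $k$. Hence $U_\rho\in\Gamma$ a.s.\ on this event.
\end{proof}

We recall some facts on standard Borel spaces from \cite{Ke}. A set is \emph{analytic} if it is the projection of a Borel set, and \emph{coanalytic} if its complement is analytic. Such sets are universally measurable. A set which is both analytic and coanalytic is Borel (Souslin's theorem). A real function $v$ is \emph{lower} (resp.\ \emph{upper}) \emph{semianalytic} if all the sets $\{v<c\}$ (resp.\ $\{v>c\}$) are analytic.

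\begin{proposition}[Measurability of $J$ and $u$]\label{borel}
The function $J$ is lower semianalytic on $S\times\cA\times\cT$. If \eqref{F} holds, then $J$ is Borel and $u$ is upper semianalytic.
\end{proposition}

\begin{proof}
By Lemma \ref{Gborel}, $G$ is Borel. So $\{J<c\}$, the projection of $\{G<c\}$, is analytic.

Assume \eqref{F}. The set
\[
\{(t,x,y):t<T,\ h_2(t,x)<y\}=\bigcup_{c\in\mathbb Q}\{t<T,\ h_2<c\}\times[c,\infty)
\]
is a countable union of nonempty closed sets $\Gamma_j$. If $r<\tau_p$, then $t+r<T$ and there is a rational $s\in[r,\tau_p)$. By Lemma \ref{hit}, condition \eqref{c2} is therefore equivalent to
\[
P\Big(s<\tau_p,\ \inf_{r\in\mathbb Q\cap[0,s]}\operatorname{dist}\big((\bX^{p,\alpha}_r,V_r),\Gamma_j\big)=0\Big)=0\qquad\text{for all }j\text{ and all rational }s\ge0 .
\]
By Lemmas \ref{joint} and \ref{Gborel}, each of these probabilities is a Borel function of $(p,\alpha,\tau,V)$, and \eqref{c1} is a Borel condition as well. So $\{(p,\alpha,\tau,V):V\in\cV(p,\alpha,\tau),\ V_0\ge c\}$ is a Borel set. By Proposition \ref{dual}, its projection is $\{J\ge c\}$. Both this set and its complement are thus analytic, and $J$ is Borel. Finally, $\{u>c\}$ is the projection of $\{J>c\}$.
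\end{proof}

\section{Dynamic programming principles}\label{s4}

Let $p=(t,x)$, let $\theta\le T-t$ be a stopping time, and let $\eta\in L^2(\cF_\theta)$. The game interrupted at $\theta$ with payment $\eta$ is described by
\begin{align*}
G_\theta(p,\alpha,\tau,\sigma;\eta)&:=\cE^{p,\alpha}_{\tau\wedge\sigma\wedge\theta}\big[I^{p,\alpha}(\tau,\sigma)\one_{\tau\wedge\sigma<\theta}+\eta\one_{\tau\wedge\sigma\ge\theta}\big],\\
J_\theta(p,\alpha,\tau;\eta)&:=\inf_{\sigma\in\cT}G_\theta(p,\alpha,\tau,\sigma;\eta).
\end{align*}
Both quantities are nondecreasing and $L$-Lipschitz in $\eta\in L^2$. The first depends only on the restriction of $\alpha$ to $[0,\theta]$, on $\tau\wedge\theta$ and $\sigma\wedge\theta$, and on the restriction of $\eta$ to $\{\tau\wedge\sigma\ge\theta\}$.

Define the concatenation at $\theta$ by $(\omega\otimes\omega')_r=\omega_{r\wedge\theta(\omega)}+\omega'_{(r-\theta(\omega))^+}$. The shifts of a process $U$ and of a stopping time $\tau$ are
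\begin{equation}\label{shift}
U^\omega_r(\omega'):=U_{\theta(\omega)+r}(\omega\otimes\omega'),\qquad\tau^\omega(\omega'):=\big(\tau(\omega\otimes\omega')-\theta(\omega)\big)^+ .
\end{equation}
Their properties are collected in Section \ref{A2}.

\subsection{A dynamic programming principle for the stopper}

In this subsection $h_2$ is only Borel. Given $(\alpha,\tau)$, put $\lambda(\omega)=(\bX^{p,\alpha}_\theta(\omega),\alpha^\omega,\tau^\omega)$. By Lemma \ref{split}, $\lambda$ is $\cF_\theta$-measurable with values in $S\times\cA\times\cT$, and $\kappa(\alpha^\omega)$ is integrable. Since $J$ is universally measurable and $\cF_\theta$ is complete, \eqref{bound} shows that $J(\lambda)\in L^2(\cF_\theta)$.

\begin{proposition}\label{stopper}
We have $J(p,\alpha,\tau)=J_\theta(p,\alpha,\tau;J(\lambda))$.
\end{proposition}

\begin{proof}
For $\sigma\in\cT$, set $\eta^\sigma(\omega)=G(\lambda(\omega),\sigma^\omega)$. We first show that
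\begin{equation}\label{flow}
G(p,\alpha,\tau,\sigma)=G_\theta(p,\alpha,\tau,\sigma;\eta^\sigma).
\end{equation}
Write $p(\omega)=\bX_\theta(\omega)$. By Lemma \ref{split}(b), for a.e.\ $\omega$ the process $X^\omega$ solves \eqref{sde} with data $(p(\omega),\alpha^\omega)$. By uniqueness, $\bX^\omega=\bX^{p(\omega),\alpha^\omega}$. The event $\{\tau\wedge\sigma\ge\theta\}$ is in $\cF_\theta$. For a.e.\ $\omega$ in it, we thus have $\tau(\omega\otimes\cdot)=\theta(\omega)+\tau^\omega$ and $\sigma(\omega\otimes\cdot)=\theta(\omega)+\sigma^\omega$ a.s., and hence
\[
I^{p,\alpha}(\tau,\sigma)(\omega\otimes\cdot)=I^{p(\omega),\alpha^\omega}(\tau^\omega,\sigma^\omega)\quad\text{a.s.}
\]
Let $Y$ solve the BSDE which defines $G(p,\alpha,\tau,\sigma)$. By Lemma \ref{split}(b) again, for a.e.\ such $\omega$ the process $Y^\omega$ solves the BSDE which defines $G(\lambda(\omega),\sigma^\omega)$. So $Y_\theta=\eta^\sigma$ on $\{\tau\wedge\sigma\ge\theta\}$. On the complement, $Y_{\tau\wedge\sigma\wedge\theta}=I^{p,\alpha}(\tau,\sigma)$. Since $Y_0=\cE^{p,\alpha}_{\tau\wedge\sigma\wedge\theta}[Y_{\tau\wedge\sigma\wedge\theta}]$, we obtain \eqref{flow}.

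As $\eta^\sigma\ge J(\lambda)$, \eqref{flow} gives the inequality ``$\ge$'' of the proposition.

Let now $\eps>0$. Since $G$ is Borel, there is a universally measurable map $s:S\times\cA\times\cT\to\cT$ with $G(\cdot,s(\cdot))\le J+\eps$ \cite[Proposition 7.50]{BS}. Given $\sigma\in\cT$, Lemma \ref{paste} provides $\tilde\sigma\in\cT$ such that $\tilde\sigma\wedge\theta=\sigma\wedge\theta$ and $\tilde\sigma^\omega=s(\lambda(\omega))$ for a.e.\ $\omega\in\{\sigma\ge\theta\}$. By \eqref{flow},
\[
J(p,\alpha,\tau)\le G(p,\alpha,\tau,\tilde\sigma)=G_\theta(p,\alpha,\tau,\sigma;\eta^{\tilde\sigma})\le G_\theta(p,\alpha,\tau,\sigma;J(\lambda))+L\eps .
\]
It remains to take the infimum over $\sigma$ and to let $\eps\to0$.
\end{proof}

\subsection{The \emph{strong} dynamic programming principle}

A set is $\Sig$ if it is the projection of a coanalytic set. It is $\Del$ if both it and its complement are $\Sig$. When \eqref{F} is not assumed, we shall use the hypothesis
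\begin{equation}\tag{LM}\label{LM}
\text{every $\Del$ subset of $\R$ is Lebesgue measurable.}
\end{equation}

\begin{lemma}[Selection]\label{select}
Let $B,B'$ be standard Borel spaces and $\mu$ a probability on $B$. Let $\Gamma\subset B\times B'$ have nonempty sections over all points of $B$. Suppose that $\Gamma$ is Borel, or that $\Gamma$ is coanalytic and \eqref{LM} holds. Then $\Gamma$ contains the graph of a $\mu$-measurable map $s:B\to B'$.
\end{lemma}

\begin{proof}
The first case is the Jankov--von Neumann theorem \cite[18.1]{Ke}. In the second, the Novikov--Kond\^o theorem \cite[36.14]{Ke} gives a map $s:B\to B'$ whose graph is coanalytic and contained in $\Gamma$. For a Borel set $O\subset B'$, both $s^{-1}(O)$ and $s^{-1}(B'\setminus O)$ are projections of coanalytic sets. So $s^{-1}(O)$ is $\Del$. The nonatomic part of $\mu$, if it is not zero, is Borel isomorphic to a multiple of Lebesgue measure on $[0,1]$ \cite[17.41]{Ke}. Borel isomorphisms preserve the class $\Del$. Hence $s^{-1}(O)$ is $\mu$-measurable.
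\end{proof}

Denote by $\lfloor u(\bX_\theta)\rfloor$ the essential supremum of the $\cF_\theta$-measurable random variables which are a.s.\ at most $u(\bX_\theta)$. It is the supremum of a countable subfamily, so it is itself such a minorant. By \eqref{between}, it belongs to $L^2$ and is at least $h_1(\bX_\theta)$. If $u$ is universally measurable, it equals $u(\bX_\theta)$.

\begin{theorem}[Strong dynamic programming principle]\label{main}
Let Assumption \ref{H} hold. Let $p=(t,x)\in S$ and, for each $(\alpha,\tau)\in\cA\times\cT$, let $\theta=\theta^{\alpha,\tau}\le T-t$ be a stopping time.
\begin{itemize}
\item[(a)] If $h_2$ satisfies \eqref{F}, then $u$ is upper semianalytic and
\begin{equation}\label{dpp}
u(p)=\sup_{\alpha,\tau}\ \inf_\sigma\ \cE^{p,\alpha}_{\tau\wedge\sigma\wedge\theta}\Big[I^{p,\alpha}(\tau,\sigma)\one_{\tau\wedge\sigma<\theta}+u(\bX^{p,\alpha}_\theta)\one_{\tau\wedge\sigma\ge\theta}\Big].
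\end{equation}
\item[(b)] For every Borel $h_2$,
\begin{equation}\label{dpp2}
u(p)\le\sup_{\alpha,\tau}J_\theta\big(p,\alpha,\tau;\lfloor u(\bX^{p,\alpha}_\theta)\rfloor\big).
\end{equation}
If \eqref{LM} holds, this is an equality.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $(\alpha,\tau)$ and the corresponding $\theta$, and let $\eta=\lfloor u(\bX_\theta)\rfloor$. The variable $J(\lambda)$ is an $\cF_\theta$-measurable minorant of $u(\bX_\theta)$, so $J(\lambda)\le\eta$. Proposition \ref{stopper} gives $J(p,\alpha,\tau)\le J_\theta(p,\alpha,\tau;\eta)$, and \eqref{dpp2} follows. In view of Proposition \ref{borel}, it remains to prove that under \eqref{F} or \eqref{LM},
\begin{equation}\label{super}
J_\theta(p,\alpha,\tau;\eta)\le u(p).
\end{equation}

\textbf{Step 1: selection.} Let $\mu$ be the law of $(\bX_\theta,\eta)$. By Lusin's theorem, almost all of $\Omega$ is covered by countably many compact sets on which $(\bX_\theta,\eta)$ is continuous and $\eta\le u(\bX_\theta)$. The union $B$ of their images is a Borel set with $\mu(B)=1$, and $c\le u(p')$ for all $(p',c)\in B$. For $\eps>0$, consider
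\[
\Gamma=\big\{\big((p',c),(\alpha',\tau')\big)\in B\times(\cA\times\cT):\ J(p',\alpha',\tau')\ge c-\eps\big\}.
\]
All its sections are nonempty. Its complement is the projection of the Borel set $\{G<c-\eps\}$, so $\Gamma$ is coanalytic. Under \eqref{F} it is Borel, by Proposition \ref{borel}. Let $s$ be given by Lemma \ref{select}. Then $(\hat\alpha,\hat\tau):=s(\bX_\theta,\eta)$ is $\cF_\theta$-measurable, and $J(\bX_\theta,\hat\alpha,\hat\tau)\ge\eta-\eps$ a.s.

\textbf{Step 2: truncation and pasting.} The events $\Omega_k=\{\omega:\kappa(\hat\alpha(\omega))>k\}\in\cF_\theta$ decrease to a null set. Let $(\hat\alpha_k,\hat\tau_k)$ be equal to $(a_0,0)$ on $\Omega_k$ and to $(\hat\alpha,\hat\tau)$ elsewhere. By \eqref{between},
\[
\eta_k:=J(\bX_\theta,\hat\alpha_k,\hat\tau_k)\ge\eta-\eps-(\eta-h_1(\bX_\theta))\one_{\Omega_k}.
\]
Since $\kappa(\hat\alpha_k)$ is bounded, Lemma \ref{paste} gives a pair $(\tilde\alpha,\tilde\tau)\in\cA\times\cT$ which agrees with $(\alpha,\tau)$ up to $\theta$, and whose shift is $(\hat\alpha_k,\hat\tau_k)$ on $\{\tau\ge\theta\}$. Proposition \ref{stopper}, applied to this pair, yields
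\[
u(p)\ge J(p,\tilde\alpha,\tilde\tau)=J_\theta(p,\alpha,\tau;\eta_k)\ge J_\theta(p,\alpha,\tau;\eta)-L\eps-L\big\|(\eta-h_1(\bX_\theta))\one_{\Omega_k}\big\|_{L^2}.
\]
Letting $k\to\infty$ and then $\eps\to0$ proves \eqref{super}.
\end{proof}

\begin{remark}
In the two settings of Remark \ref{compare}, let $\theta$ depend on $\alpha$ only. By \cite{DQS2}, $\sup_\tau J_\theta(p,\alpha,\tau;\eta)$ is the initial value of the doubly reflected BSDE with terminal time $\theta$ and terminal condition $\eta$. In calendar time and in the notation of \cite{DQS}, \eqref{dpp} becomes
\[
u(t,x)=\sup_\alpha Y^{\alpha,t,x}_{t,\theta}\big[u(\theta,X^{\alpha,t,x}_\theta)\big].
\]
In the continuous case this is \cite[Theorem 4.9]{DQS}. For Borel $g$, it implies both inequalities of \cite[Theorem 4.3]{DQS} by monotonicity.
\end{remark}

\section{Generalized HJB variational inequalities with discontinuous obstacles}\label{s5}

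\begin{assumption}\label{Hc}
The space $\bA$ is compact, $w=0$, $\beta$ is bounded and $h_1\le h_2$. The maps $b$, $\varsigma$, $f$ and $(p,a)\mapsto\beta(p,a,\cdot)\in L^2_\nu$ are continuous on $\{t<T\}$.
\end{assumption}

For $\phi\in\mathcal C^{1,2}(S)$, $p=(t,x)$ and $a\in\bA$, put $B^a\phi(p)=\phi(t,x+\beta(p,a,\cdot))-\phi(p)$ and
\[
\cH^a\phi=-\partial_t\phi-b\cdot\nabla\phi-\tfrac12\operatorname{tr}(\varsigma\varsigma^\top\nabla^2\phi)-\int_\bE(B^a\phi-\beta\cdot\nabla\phi)\,d\nu-f(\cdot,a,\phi,\varsigma^\top\nabla\phi,B^a\phi).
\]
Under Assumption \ref{Hc}, $\cH^a\phi(p)$ is continuous in $(p,a)$ for $t<T$. This follows from Taylor's formula and dominated convergence, because a convergent sequence in $L^2_\nu$ has a dominated, a.e.\ convergent subsequence. We write $v^*$ and $v_*$ for the upper and lower semicontinuous envelopes of a function $v$ on $S$. The HJBVIs are
\begin{equation}\label{hjb}
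h_1\le v\le h_2,\qquad\min_a\cH^av\le0\ \text{ on }\{v>h_1\},\qquad\min_a\cH^av\ge0\ \text{ on }\{v<h_2\}.
\end{equation}

\begin{definition}
Let $h_1\le v\le h_2$. In what follows, $p_0=(t_0,x_0)$ ranges over the points with $t_0<T$, and $\phi$ over $\mathcal C^{1,2}(S)$.
\begin{itemize}
\item $v^*$ is a \emph{viscosity subsolution} of \eqref{hjb} if $\min_a\cH^a\phi(p_0)\le0$ whenever $\phi\ge v^*$ and $\phi(p_0)=v^*(p_0)>h_1^*(p_0)$.
\item $v_*$ is a \emph{viscosity supersolution} of \eqref{hjb} if $\min_a\cH^a\phi(p_0)\ge0$ whenever $\phi\le v_*$ and $\phi(p_0)=v_*(p_0)<(h_2)_*(p_0)$.
\end{itemize}
If both hold, $v$ is a \emph{weak viscosity solution}.
\end{definition}

For continuous barriers this is the notion used in \cite[Theorem 5.2]{DQS}, whose method of proof we follow.

\begin{theorem}\label{visc}
Under Assumptions \ref{H} and \ref{Hc}, $u^*$ is a viscosity subsolution of \eqref{hjb}. If \eqref{F} or \eqref{LM} holds in addition, then $u_*$ is a viscosity supersolution.
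\end{theorem}

\begin{proof}
By \eqref{between}, $h_1\le u\le h_2$. Fix $p_0$, and let $O$ be the open ball of $S$ with centre $p_0$ and a radius $\varrho<T-t_0$ to be chosen. For $p=(t,x)\in O$ and $\alpha\in\cA$, let $\theta$ be the exit time of $\bX^{p,\alpha}$ from $O$. Then $\theta<T-t$ and $|\bX_\theta-p_0|\ge\varrho$. For $\psi\in\mathcal C^{1,2}(S)$, It\^o's formula shows that $V=\psi(\bX_{\cdot\wedge\theta})$ belongs to $\cI$, and that
\begin{equation}\label{ito}
D^V_r+f^{p,\alpha}_r(V)=-\cH^{\alpha_r}\psi(\bX_{r-})\quad\text{a.e.\ on }[0,\theta].
\end{equation}

Suppose that $\phi$ violates the subsolution property at $p_0$. Let $\psi=\phi+\delta|\cdot-p_0|^2$, with $\delta>0$ so small that $\min_a\cH^a\psi(p_0)>0$. Choose $\varrho$, and then $\eps\in(0,\delta\varrho^2]$, such that on $\bar O$ we have $\min_a\cH^a\psi\ge0$ and $h_1\le\psi-\eps$. Outside $O$ we have $u\le\psi-\eps$. For any $(\alpha,\tau)$, the payoff in $G_\theta(p,\alpha,\tau,T;\lfloor u(\bX_\theta)\rfloor)$ is therefore at most $V_{\tau\wedge\theta}-\eps$. By \eqref{ito}, Lemma \ref{comp}(b) and \eqref{dpp2}, we get $u\le\psi-\eps e^{-CT}$ on $O$. This contradicts $u^*(p_0)=\psi(p_0)$.

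Suppose next that $\phi$ violates the supersolution property at $p_0$. Let $\psi=\phi-\delta|\cdot-p_0|^2$, with $\delta>0$ so small that $\cH^a\psi(p_0)<0$ for some $a$. Choose $\varrho$ and $\eps\in(0,\delta\varrho^2]$ such that $\cH^a\psi\le0$ and $h_2\ge\psi+\eps$ on $\bar O$. Take $\alpha\equiv a$ and $\tau=T$. The variable $\psi(\bX_\theta)+\eps$ is a measurable minorant of $u(\bX_\theta)$. So for every $\sigma$, the payoff in $G_\theta(p,a,T,\sigma;\lfloor u(\bX_\theta)\rfloor)$ is at least $V_{\sigma\wedge\theta}+\eps$. By \eqref{ito}, Lemma \ref{comp}(a) and \eqref{super}, we get $u\ge\psi+\eps e^{-CT}$ on $O$. This contradicts $u_*(p_0)=\psi(p_0)$.
\end{proof}

\section{Complementary results in the case of a Borel upper barrier}\label{s6}

We now show that \eqref{LM} is exactly the hypothesis needed when \eqref{F} is dropped.

\begin{theorem}\label{equiv}
The following statements are equivalent in ZFC.
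\begin{itemize}
\item[(i)] Every $\Del$ subset of $\R$ is Lebesgue measurable.
\item[(ii)] (Strong DPP.) For all data satisfying Assumption \ref{H}, \eqref{dpp2} is always an equality.
\item[(iii)] (Weak super-optimality principle.) For all data satisfying Assumption \ref{H}, all $p=(t,x)$ and all stopping times $\theta\le T-t$,
\[
u(p)\ge\sup_{\alpha,\tau}J_\theta\big(p,\alpha,\tau;u_*(\bX^{p,\alpha}_\theta)\big).
\]
\item[(iv)] For all data satisfying Assumptions \ref{H} and \ref{Hc}, $u_*$ is a viscosity supersolution of \eqref{hjb}.
\end{itemize}
If (i) fails, then (ii), (iii) and (iv) fail for one and the same model. In it, $d=1$, $\bA\subset\R$ is compact, $\nu$ is finite, $b$ and $\beta$ are bounded, time-homogeneous and Lipschitz in $(x,a)$, $\varsigma=0$, $f=0$, $h_1=0$ on $\{t<T\}$, $g=1$, and $h_2$ is the indicator of an $F_\sigma$ set.
\end{theorem}

Let $\bK=\{\sum_{k\ge1}\epsilon_k5^{-k}:\epsilon_k\in\{0,1\}\}\subset[0,\frac14]$. Let $\mu$ be the law of this sum when the $\epsilon_k$ are independent fair bits.

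\begin{lemma}\label{bad}
If \eqref{LM} fails, there is a coanalytic set $\bC\subset\bK\times2\bK$ such that
\begin{itemize}
\item[(a)] for every $e\in\bK$ there is $a\in2\bK$ with $(e,a)\in\bC$;
\item[(b)] $Q(\bC)=0$ for every finite measure $Q$ on $\bK\times2\bK$ whose first marginal is absolutely continuous with respect to $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
There is a nonmeasurable $\Del$ set $M\subset[0,1]$. Since $2\bK$ is an uncountable Polish space, $M$ and $[0,1]\setminus M$ are the projections of coanalytic sets $C_0,C_1\subset[0,1]\times2\bK$. Let $B$ be the difference between a Borel hull and a Borel kernel of $M$. Then $B$ has positive Lebesgue measure, and every compact subset of $B\cap M$ or of $B\setminus M$ is null.

The set $(C_0\cup C_1)\cap(B\times2\bK)$ is coanalytic and has nonempty sections over $B$. Let $Q$ be a finite measure on $B\times2\bK$ with absolutely continuous first marginal. If $Q$ charged $C_i\cap(B\times2\bK)$, it would charge a compact subset of it. The projection of this subset would be a compact set of positive Lebesgue measure inside $B\cap M$ or $B\setminus M$, which is impossible. To conclude, we transport the first coordinate by a Borel isomorphism from $B$ onto $\bK$ which sends normalized Lebesgue measure to $\mu$ \cite[17.41]{Ke}.
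\end{proof}

\begin{proof}[Proof of Theorem \ref{equiv}]
By Theorems \ref{main} and \ref{visc}, (i) implies (ii) and (iv). Also (ii) implies (iii), since $u_*(\bX_\theta)\le\lfloor u(\bX_\theta)\rfloor$. We assume that (i) fails, and build a model which violates (iii) and (iv). In it, chance draws a point $e$, then $A$ picks a point $a$, and $B$ can finally stop at no cost unless $(e,a)\in\bC$.

\textbf{Step 1: coding pairs by real numbers.} Let $\bA=2\bK\cup\{2\}$. The map $(e,a)\mapsto e+a$ is injective on $\bK\times\bA$. Indeed, base $5$ expansions with digits in $\{0,1,2,3\}$ are unique, and $\bK+2\bK\subset[0,\frac34]$ does not meet $\bK+2$. With $\bC$ from Lemma \ref{bad}, the set
\[
\bD=\{e+a:(e,a)\in(\bK\times\bA)\setminus\bC\}
\]
is analytic. Moreover,
\begin{equation}\label{escape}
\text{for each }y\in[-1,1]\text{ there is }a\in\bA\text{ with }y+a\notin\bD .
\end{equation}
For $y\in\bK$, this follows from Lemma \ref{bad}(a) and injectivity. For $y\notin\bK$, take $a=2$.

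An analytic subset of $\R$ is the projection of a closed subset of $\mathbb N^{\mathbb N}\times\R$, and $\mathbb N^{\mathbb N}$ is homeomorphic to the set of irrationals of $(1,2)$. So there is a $G_\delta$ set $\Gamma_0\subset(1,2)\times\R$ whose projection on the second axis is $20+\bD$. By the Jankov--von Neumann theorem, there is a universally measurable map $s$ such that $(s(x),x)\in\Gamma_0$ for all $x\in20+\bD$.

\textbf{Step 2: the model.} Take $T=2$, $d=m=n=1$, and $\nu=\mu$, which does not charge $0$. Let $\chi_0,\chi_1$ be Lipschitz functions supported in $[-1,1]$ and $[8,12]$ respectively, with $\chi_0(0)=1$ and $\chi_1=1$ on $[9,11]$. For $t<2$, set $\varsigma=0$, $f=0$, and
\[
\beta(x,a,e)=\big(\chi_0(x)(10+e)+\chi_1(x)(10+a)\big)\one_\bK(e),\qquad b(x,a)=\int_\bE\beta(x,a,e)\nu(de).
\]
Then $dX_r=\int_\bE\beta(X_{r-},\alpha_r,e)N(dr,de)$ until the horizon. So $X$ moves only at the jump times $T_1<T_2<\cdots$ of $N$, which form a Poisson process of rate one. The rewards are $g=1$ and, for $t<2$,
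\[
h_1=0,\qquad h_2=1-\one_\Gamma,\qquad\text{where }\Gamma=\Gamma_0\cup\big(\{1\}\times(-\infty,15]\big).
\]
The set $\Gamma$ is $G_\delta$. Assumptions \ref{H} and \ref{Hc} hold, and $0\le u\le1$.

\textbf{Step 3: $u(t,x)\ge1-\exp(t-1)$ for $t<1$ and $x\in[9,11]$.} By \eqref{escape}, choose $a$ with $x-10+a\notin\bD$. Take $\alpha\equiv a$ and $\tau=2$. On $\{T_1\le1-t\}$, the state equals $x+10+a$ throughout the calendar interval $[1,2]$. This point is larger than $15$ and lies outside $20+\bD$. On this event $\bX$ never meets $\Gamma$, so the payoff is $1$ whatever $\sigma$ is. The claim follows.

\textbf{Step 4: $u(t,0)=0$ for $t<1$.} Let $(\alpha,\tau)$ be arbitrary, and let $e_1$ be the mark of the first jump. The state goes from $0$ to $10+e_1$ at $T_1$, and to $20+e_1+\alpha_{T_2}$ at $T_2$, provided that these times precede the horizon. It does not move afterwards. The law of $(e_1,\alpha_{T_2})$ has first marginal $\mu$. Lemma \ref{bad}(b), applied to its restriction to $\bK\times2\bK$, gives $(e_1,\alpha_{T_2})\notin\bC$ a.s. Hence $e_1+\alpha_{T_2}\in\bD$ a.s. Define
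\[
\sigma=1-t\ \text{ on }\{T_2>1-t\},\qquad\sigma=s(X_{1-t})-t\ \text{ on }\{T_2\le1-t\}.
\]
This variable is $\cF_{1-t}$-measurable with values in $[1-t,2-t)$, so it is a stopping time. In both cases $\bX_\sigma\in\Gamma$ a.s. Since $h_1=0$ before the horizon, the payoff vanishes a.s.

\textbf{Step 5: conclusion.} Let $c=1-\exp(-\frac12)$. Choose a smooth function $\phi$ with $0\le\phi\le c$, supported in $(0,\frac12)\times(9,11)$, and equal to $c$ on $\{\frac14\}\times(10+\bK)$. By Step 3, $\phi\le u$, and so $\phi\le u_*$.

Take $p=(0,0)$, $\theta=\frac14$, $\tau=2$ and any $\alpha$. Since $h_2=1$ before time $1$,
\[
J_\theta\big(p,\alpha,\tau;u_*(\bX_\theta)\big)\ge\E[\phi(\bX_{1/4})]\ge c\,P(T_1\le\tfrac14<T_2)>0=u(p).
\]
So (iii) fails. At $p_0=(\frac14,0)$, Step 4 gives $\phi(p_0)=u_*(p_0)=0<1=(h_2)_*(p_0)$. As $\phi$ vanishes near $p_0$, we have $\cH^a\phi(p_0)=-\int\phi(\frac14,10+e)\nu(de)=-c<0$ for every $a$. So (iv) fails.
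\end{proof}

\begin{corollary}
If ZFC is consistent, each of (ii), (iii) and (iv) can be neither proved nor refuted in ZFC. This remains true when they are restricted to data with $h_2$ of Baire class at most two.
\end{corollary}

\begin{proof}
Statement \eqref{LM} is false in G\"odel's constructible universe \cite[Chapter 25]{Je}. It is true under Martin's axiom and the negation of the continuum hypothesis \cite{MS}. Both theories are consistent relative to ZFC \cite{Je}. Finally, the indicator of an $F_\sigma$ set is an increasing limit of indicators of closed sets, so it is of Baire class at most two.
\end{proof}

\appendix
\section{Appendix}

The arguments of this appendix are of a standard kind; compare \cite{CTT,DQS3,ST}. We give them because we need them for Borel coefficients, with jumps, and at stopping times.

\subsection{Borel dependence on the parameters}

Let $\Lambda$ and $M$ be standard Borel spaces, $\mu$ a probability on $M$, and $B$ a Polish space with a complete metric $d_B\le1$. The space $L^0(\mu;B)$ is Polish for the metric $d(\xi,\xi')=\int d_B(\xi,\xi')d\mu$.

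\begin{lemma}\label{joint}
A map $\lambda\mapsto\xi^\lambda$ from $\Lambda$ to $L^0(\mu;B)$ is Borel if and only if there is a Borel function on $\Lambda\times M$ whose section at each $\lambda$ represents $\xi^\lambda$. Consequently, such maps are stable under composition with Borel functions. Moreover, the $\mu$-measure of the set where a given Borel relation between countably many of them holds is a Borel function of $\lambda$.
\end{lemma}

\begin{proof}
If a jointly Borel version exists, then $\lambda\mapsto d(\xi^\lambda,\xi')$ is Borel for every $\xi'$ by Fubini's theorem. This suffices by separability. Conversely, choose countably valued Borel maps $\lambda\mapsto\xi^\lambda_k$ with $d(\xi^\lambda_k,\xi^\lambda)\le2^{-k}$. They have jointly Borel versions, which converge $\mu$-a.e.\ to $\xi^\lambda$ for each $\lambda$. Take their limit where it exists, and a constant elsewhere. The last assertion is Fubini's theorem again.
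\end{proof}

We use the lemma with $\mu=P$ and with $\mu=dP\otimes e^{-r}dr$. It applies to the identity maps of $\cA$ and $\cT$. It also applies to the continuous maps which send $V\in\cI$ to $(D^V,Z^V,K^V)$ and to the path of $V$ in the Skorokhod space.

\begin{lemma}\label{Gborel}
The maps $(p,\alpha)\mapsto X^{p,\alpha}\in\cI^d$ and $G$ are Borel.
\end{lemma}

\begin{proof}
A map between standard Borel spaces is Borel if its graph is \cite[14.12]{Ke}. The graph of the first map is the set of $(p,\alpha,X)$ such that $X_0=x$ and
\[
(D^X_r,Z^X_r,K^X_r)=(b,\varsigma,\beta)\big(((t+r)\wedge T,X_{r-}),\alpha_r\big)\qquad dP\otimes dr\text{-a.e.}
\]
It is Borel by Lemma \ref{joint}. By the same lemma, $(p,\alpha,\tau,\sigma)\mapsto I^{p,\alpha}(\tau,\sigma)\in L^0(P;\R)$ is then Borel. So is the set of $(p,\alpha,\tau,\sigma,Y)$ such that \eqref{bsde} holds with $\rho=\tau\wedge\sigma$ and $\xi=I^{p,\alpha}(\tau,\sigma)$. This set is the graph of the solution map. Hence $G=Y_0$ is Borel.
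\end{proof}

\subsection{Splitting and pasting properties}\label{A2}

Fix a stopping time $\theta\le T$. In \eqref{shift} we use Borel versions of all objects. More precisely, we use $(\cF^0_r)$-predictable versions of predictable processes, and versions of stopping times relative to $(\cF^0_{r+})$ \cite[IV.59 and IV.78]{DM}. Let $\vartheta\omega=\omega_{\theta(\omega)+\cdot}-\omega_{\theta(\omega)}$. By the strong Markov property, $\vartheta$ has law $P$ and is independent of $\cF_\theta$. So for every Borel $\Phi\ge0$ on $[0,T]\times\Omega$,
\begin{equation}\label{markov}
\E[\Phi(\theta,\cdot)\mid\cF_\theta](\omega)=\int\Phi(\theta(\omega),\omega\otimes\omega')P(d\omega')\quad\text{a.s.}
\end{equation}
In particular, identities which hold $P$-a.s.\ or $dP\otimes dr$-a.e.\ are preserved by the shift for a.e.\ $\omega$. Also, if $\xi$ is a real $\cF_\theta$-measurable variable, then $\xi(\omega\otimes\cdot)=\xi(\omega)$ a.s.\ for a.e.\ $\omega$, since $\arctan\xi$ has zero conditional variance.

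\begin{lemma}[Splitting]\label{split}
\begin{itemize}
\item[(a)] Shifts of predictable processes are predictable, and shifts of stopping times are stopping times. For $\alpha\in\cA$ and $\tau\in\cT$, the maps $\omega\mapsto\alpha^\omega$ and $\omega\mapsto\tau^\omega$ are $\cF_\theta$-measurable, and $\int\kappa(\alpha^\omega)P(d\omega)\le e^T\kappa(\alpha)$. In particular $\alpha^\omega\in\cA$ for a.e.\ $\omega$.
\item[(b)] Let $V\in\cI$. For a.e.\ $\omega$, the process $V^\omega$ belongs to $\cI$, with initial value $V_\theta(\omega)$ and coefficients $((D^V)^\omega,(Z^V)^\omega,(K^V)^\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Up to time $\theta(\omega)+r$, the path $\omega\otimes\omega'$ depends on $\omega'$ only up to time $r$. So the shift preserves left-continuous adapted processes, and hence predictable ones. For the same reason, $\{\tau^\omega<r\}\in\cF^0_r$. By Lemma \ref{joint}, $\alpha^\omega$ and $\tau^\omega$ are Borel functions of $(\theta(\omega),\omega_{\cdot\wedge\theta(\omega)})$, which is $\cF_\theta$-measurable. The bound follows from \eqref{markov} and $\theta\le T$.

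(b) Suppose first that $Z^V$ and $K^V$ are elementary. This means that they are finite sums of terms $H\one_{(r_1,r_2]}(r)$ and $H\one_{(r_1,r_2]}(r)\one_O(e)$ respectively, with $H$ bounded and $\cF^0_{r_1}$-measurable, and $O$ bounded away from $0$. Then all integrals are defined path by path, and the claim is immediate. In general, take processes $V^k$ of this kind with $\sum_k\|V^k-V\|_\cI^2<\infty$. By \eqref{markov} and Doob's inequality, the following holds for a.e.\ $\omega$: the shifted coefficients of $V^k$ converge in $L^2(dP\otimes dr)$ to those of $V$, $V^k_\theta(\omega)\to V_\theta(\omega)$, and $\E\sup_r|(V^k)^\omega_r-V^\omega_r|^2\to0$. It\^o's isometry allows us to pass to the limit.
\end{proof}

\begin{lemma}[Pasting]\label{paste}
Let $(\alpha,\tau)\in\cA\times\cT$. Let $(\hat\alpha,\hat\tau):\Omega\to\cA\times\cT$ be $\cF_\theta$-measurable, with $\E[\kappa(\hat\alpha)]<\infty$. There is $(\tilde\alpha,\tilde\tau)\in\cA\times\cT$ such that $\tilde\alpha=\alpha$ on $[0,\theta]$, $\tilde\tau\wedge\theta=\tau\wedge\theta$, and $(\tilde\alpha^\omega,\tilde\tau^\omega)=(\hat\alpha(\omega),\hat\tau(\omega))$ for a.e.\ $\omega\in\{\tau\ge\theta\}$.
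\end{lemma}

\begin{proof}
We first construct a predictable process $\tilde\alpha$ equal to $\alpha$ on $[0,\theta]$, and a stopping time $\tau'\ge\theta$, whose shifts are $(\hat\alpha(\omega),\hat\tau(\omega))$ for a.e.\ $\omega$.

Suppose that $(\hat\alpha,\hat\tau)$ takes the values $(\alpha^i,\tau^i)$ on the sets of a countable partition $(\Omega_i)\subset\cF_\theta$. On $\Omega_i$, set
\[
\tilde\alpha_r=\alpha^i_{r-\theta}\circ\vartheta\ \text{ for }r>\theta,\qquad\tau'=\theta+\tau^i\circ\vartheta .
\]
For $H\in\cF^0_s$ we have $\Omega_i\cap\vartheta^{-1}H\in\cF_{\theta+s}$. So $\one_{\Omega_i\cap\vartheta^{-1}H}\one_{r>\theta+s}$ is predictable, and $\tilde\alpha$ is predictable by a monotone class argument. Likewise, $\{\tau'<r\}$ is the union, over $i$ and rational $s\ge0$, of the sets $\Omega_i\cap\{\tau^i\circ\vartheta<s\}\cap\{\theta+s<r\}\in\cF_r$. The shifts are the required ones, because $\theta$ and $\one_{\Omega_i}$ take the same values at $\omega\otimes\omega'$ as at $\omega$ for a.e.\ $(\omega,\omega')$.

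In general, $(\hat\alpha,\hat\tau)$ is a uniform limit of countably valued $\cF_\theta$-measurable maps $(\hat\alpha_k,\hat\tau_k)$. Let $(\tilde\alpha_k,\tau'_k)$ be the corresponding pairs. By \eqref{markov},
\[
d(\tilde\alpha_k,\tilde\alpha_l)\le\E[d(\hat\alpha_k,\hat\alpha_l)],\qquad d(\tau'_k,\tau'_l)=\E[d(\hat\tau_k,\hat\tau_l)],
\]
where $[0,\infty)$ carries the metric $1\wedge|r-r'|$. So these pairs converge to some $(\tilde\alpha,\tau')$. By \eqref{markov} again, the means over $\omega$ of $d(\tilde\alpha_k^\omega,\tilde\alpha^\omega)$ and of $d((\tau'_k)^\omega,(\tau')^\omega)$ are at most $e^Td(\tilde\alpha_k,\tilde\alpha)$ and $d(\tau'_k,\tau')$. Hence the limit has the required shifts.

Finally, $\kappa(\tilde\alpha)\le\kappa(\alpha)+\E[\kappa(\hat\alpha)]<\infty$, and $\tilde\tau=\tau\one_{\tau<\theta}+\tau'\one_{\tau\ge\theta}$ is a stopping time with the stated properties.
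\end{proof}

\end{document}
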